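# Agnostic learning of decision trees when the labels are monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the O'Donnell–Servedio influence bound from a monotone function and a tree that computes it to a monotone function and an arbitrary, unrelated tree. This yields an improper agnostic learner that uses only random examples. If the conditional mean of the label is monotone, then for each fixed $\epsilon>0$ the learner comes within $\epsilon$ of the error of the best decision tree with $s$ leaves. It takes time $\mathrm{poly}(n,s)$ under every product distribution on $\mathbb{R}^n$, and time $\mathrm{poly}(n)\cdot 2^{O(\sqrt{\log s}\,\log\log s)}$ under the uniform distribution on the cube. The best previous bound on the cube, achieved by a proper learner, was $\mathrm{poly}(n)\cdot s^{O(\log\log s)}$.

## 1 Decision trees and monotone functions

Give $\{0,1\}^n$ the product distribution with $\Pr[x_j=1]=p_j\in(0,1)$. Write $\langle F,G\rangle=\mathbf{E}[FG]$ and $\|F\|^2=\langle F,F\rangle$. We use $\log$ for the logarithm to base 2.

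**Fourier expansion:** Put
$$\sigma_j^2=p_j(1-p_j),\qquad \ell_j=\ln(1/\sigma_j^2)>1,\qquad \chi_j=(x_j-p_j)/\sigma_j .$$
The products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis, and $\hat F(S)=\langle F,\chi_S\rangle$. The $j$th difference of $F$ is
$$\Delta_jF(x)=F(x^{j\to1})-F(x^{j\to0})=\sigma_j^{-1}\sum_{S\ni j}\hat F(S)\chi_{S\setminus j}(x).$$
We call $F$ *monotone* if $\Delta_jF\ge0$ for all $j$.

**Noise:** Given weights $w_j\ge0$, let $w(S)=\sum_{j\in S}w_j$. A *$t$-noisy copy* $x'$ of $x$ is obtained by resampling each coordinate $j$ independently with probability $1-e^{-tw_j}$. The operator $P_tF(x)=\mathbf{E}[F(x')\mid x]$ multiplies $\hat F(S)$ by $e^{-tw(S)}$. It preserves monotonicity and the range $[-1,1]$.

**Trees:** A decision tree $T$ on $\{0,1\}^n$ has leaf labels in $[-1,1]$ and repeats no variable along a path. We also write $T$ for the function it computes. Let $q_j(x)$ indicate that $T$ queries $x_j$ on input $x$, and let $\delta_j=\mathbf{E}[q_j]$. The function $q_j$ does not depend on $x_j$, and $|\Delta_jT|\le2q_j$.

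Let $\mathrm{Ent}(T)$ be the entropy, in nats, of the leaf reached by a random input. If $T$ has $s$ leaves then $\mathrm{Ent}(T)\le\ln s$. The chain rule gives $\mathrm{Ent}(T)=\sum_j\delta_jh(p_j)$, where $h$ is the binary entropy function in nats. Since $h(p_j)\ge\sigma_j^2\ell_j$,
$$\sum_j\delta_j\sigma_j^2\le\sum_j\delta_j\sigma_j^2\ell_j\le\mathrm{Ent}(T).\tag{1}$$
Finally, set $J_w(T)=\big(\sum_j\delta_jw_j^2\sigma_j^2\big)^{1/2}$.

O'Donnell and Servedio [OS04] bound total influence by summing the bits along a random path. We use a weighted version of their sum, and correlate it with a function that the tree need not compute.

**Proposition 1** *Let $Z=\sum_jw_jq_j(x)(x_j-p_j)$. Then $\|Z\|=J_w(T)$, and every $F\colon\{0,1\}^n\to\mathbb{R}$ satisfies*
$$\langle F,Z\rangle=\sum_jw_j\sigma_j^2\,\mathbf{E}[q_j\Delta_jF].$$

**Proof:** Averaging over $x_j$ first gives $\mathbf{E}[Fq_j(x_j-p_j)]=\sigma_j^2\mathbf{E}[q_j\Delta_jF]$ and $\mathbf{E}[q_j(x_j-p_j)^2]=\delta_j\sigma_j^2$. For $i\ne j$, the event that $T$ queries $x_i$ and later $x_j$ does not depend on $x_j$. So this event contributes zero to $\mathbf{E}[q_iq_j(x_i-p_i)(x_j-p_j)]$, and the same holds for the opposite order. □

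**Theorem 1** *Let $F\colon\{0,1\}^n\to[-1,1]$ be monotone and let $T$ be any decision tree. Then:*

1. $\sum_jw_j\sigma_j^2\,\mathbf{E}[q_j\Delta_jF]\le J_w(T)$.
2. $|\langle F-P_tF,T\rangle|\le2tJ_w(T)$ *for all $t\ge0$.*

**Proof:** Part 1 follows from Proposition 1 and Cauchy–Schwarz. For part 2, differentiate:
$$-\frac{d}{dt}\langle P_tF,T\rangle=\sum_Sw(S)e^{-tw(S)}\hat F(S)\hat T(S)=\sum_jw_j\sigma_j^2\,\mathbf{E}[\Delta_jP_tF\cdot\Delta_jT].$$
Here $\Delta_jP_tF\ge0$ and $|\Delta_jT|\le2q_j$. Part 1, applied to $P_tF$, bounds the derivative in absolute value by $2J_w(T)$. □

**Remarks:**

1. Take $p_j=1/2$ and $w_j=1$, let $F$ be $\pm1$-valued, and let $T$ have $s$ leaves. Part 1 says that on average at most $\sqrt{\log s}$ of the variables read by $T$ are pivotal for $F$. If $T$ computes $F$ then it reads every pivotal variable, and we recover the bound $\mathrm{I}(F)\le\sqrt{\log s}$ of [OS04].
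2. In that setting $F$ may have total influence of order $\sqrt n$, and $T$ may be a parity of $\log s$ bits. Neither need be stable under noise of rate $\epsilon/\sqrt{\log s}$. Part 2 says that their correlation is stable nonetheless.

## 2 Learning with monotone labels

The learner receives independent examples $(x,y)$ with $y\in\{-1,1\}$. We say that the *labels are monotone* if $F(x)=\mathbf{E}[y\mid x]$ is nondecreasing in each coordinate. This includes $y=f(x)$ for an arbitrary monotone Boolean function $f$.

Let $\mathrm{opt}_s$ be the infimum of $\Pr[T(x)\ne y]$ over $\pm1$-valued trees with at most $s$ leaves. These trees need not be monotone. On $\mathbb{R}^n$, each node compares one coordinate with a threshold, and a coordinate may be used repeatedly.

**Theorem 2** *Let $s\ge2$ and $0<\epsilon\le1/2$, and suppose the labels are monotone. From random examples one can find, with probability at least $9/10$, a hypothesis of error at most $\mathrm{opt}_s+\epsilon$. The time to find it and to evaluate it is bounded as follows.*

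1. *If $x$ is uniform on $\{0,1\}^n$, the time is*
$$\mathrm{poly}(n)\cdot\exp\Big(O\Big(\frac{\sqrt{\log s}}{\epsilon}\cdot\log\frac1\epsilon\cdot\log\frac{\log s}{\epsilon}\Big)\Big).$$
2. *If $x$ has any product distribution on $\mathbb{R}^n$, unknown to the learner, the time is $\mathrm{poly}(n)\cdot s^{O(\epsilon^{-1}\log^2(1/\epsilon))}$.*

The algorithm of [OS04] takes time $\mathrm{poly}(n)\cdot s^{O(1/\epsilon^2)}$ under the uniform distribution and assumes $\mathrm{opt}_s=0$. Its journal version [OS07] also treats $p$-biased measures.

Blanc, Lange and Tan [BLT20] studied arbitrary monotone targets. They reached error $\mathrm{opt}_s+\epsilon$ by growing trees of size $s^{\tilde O((\log s)/\epsilon^2)}$, and treated real features when the competing trees are balanced. Blanc, Lange, Qiao and Tan [BLQT21, Theorem 2] obtained time $\tilde O(n^2)\cdot(s/\epsilon)^{O(\log((\log s)/\epsilon))}$ under the uniform distribution. To our knowledge no polynomial bound was known from random examples, even for fixed $\epsilon$. With membership queries, polynomial time is possible under the uniform distribution without monotonicity [GKK08].

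The algorithm of [BLQT21] outputs a tree of size $s$, which ours does not. It is also faster than ours when $\epsilon$ is much smaller than $1/\sqrt{\log s}$.

We need the two-function inequality of O'Donnell, Saks, Schramm and Servedio [OSSS05]. We include an inductive proof in the style of [Lee10].

**Lemma 1** *For every decision tree $T$ and every $G\colon\{0,1\}^n\to\mathbb{R}$,*
$$|\mathrm{Cov}(T,G)|\le2\sum_j\delta_j\sigma_j^2\,\mathbf{E}|\Delta_jG|.$$

**Proof:** This is trivial if $T$ is a leaf. Otherwise let the root query $x_v$, with subtrees $T_0$ and $T_1$. Write $G=\bar G+(x_v-p_v)\Delta_vG$, where $\bar G$ is the average of $G$ over $x_v$. Then
$$\mathrm{Cov}(T,G)=p_v\mathrm{Cov}(T_1,\bar G)+(1-p_v)\mathrm{Cov}(T_0,\bar G)+\sigma_v^2\,\mathbf{E}[\Delta_vT\,\Delta_vG].$$
Apply induction to the first two terms, using $\mathbf{E}|\Delta_j\bar G|\le\mathbf{E}|\Delta_jG|$. Use $|\Delta_vT|\le2$ in the third. □

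Both parts of Theorem 2 come from the next result.

**Theorem 3** *Suppose $x\in\{0,1\}^n$ has a known product distribution and the labels are monotone. Let $d\ge1$, $0<\epsilon\le1/2$ and $b=\max_j\ell_j$. There is a parameter*
$$K=O\Big(\epsilon^{-1}\log(1/\epsilon)\,\sqrt d\,\big(\log(d/\epsilon)+\sqrt b\,\big)\Big)$$
*for which the following holds. From $e^{O(K)}\log(2n)$ examples one can construct a function $H\colon\{0,1\}^n\to[-1,1]$ and a randomized $\pm1$-valued classifier $g$. Constructing and evaluating them takes time $\mathrm{poly}(n)\,e^{O(K)}$. With probability at least $0.99$, every tree $T$ with $\mathrm{Ent}(T)\le d$ satisfies*
$$|\langle F-H,T\rangle|\le\epsilon\qquad\text{and}\qquad\mathbf{E}[y\,g(x)]\ge\langle F,T\rangle-\epsilon .$$

The plan is to smooth $F$, which Theorem 1 permits, and then split on influential variables until Lemma 1 shows that no small tree can gain much more. Splitting according to a smoothed target appears in [BGLT20a, BLQT21]. Computing only the path of the current input appears in [BGLT20b].

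Our tree is so deep that a typical leaf may contain no example. We therefore compute its influences from low-degree Fourier coefficients. To keep the degree low, we approximate the lightly smoothed $F$ by a signed combination of heavily smoothed copies, each of which is still monotone.

**Proof:** Set $\eta=\epsilon/6$ and $r=\lceil2\ln(d/\eta)\rceil$, so that $e^{-r/2}\le\eta/d$. Use the weights $w_j=r+\ell_j$, and put
$$J=\sqrt d\,(r+\sqrt b),\quad t=\frac{\eta}{2J},\quad k=\frac{\ln(1/\eta)}{t},\quad K=11k,\quad\tau=e^{-10r},\quad M=e^{21r}.$$
Note that $r\le K$. Let $G=P_tF$, and let $T$ be any tree with $\mathrm{Ent}(T)\le d$. By (1) and the triangle inequality, $J_w(T)\le J$. Theorem 1 therefore gives
$$|\langle F-G,T\rangle|\le\eta.\tag{2}$$

*Step 1: heavier smoothing.* Consider the polynomial
$$\psi(z)=\sum_{i=r}^{8r}\binom{8r}{i}z^i(1-z)^{8r-i}=\sum_{i=r}^{8r}c_iz^i .$$
It maps $[0,1]$ into $[0,1]$, and $A:=\sum_i|c_i|\le3^{8r}\le e^{9r}$. For $1/e\le z\le1$, Hoeffding's inequality gives
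$$1-\psi(z)\le e^{-16r(1/e-1/8)^2}\le e^{-r/2}\le\eta.$$
Define
$$G'=\sum_ic_iP_{t+i/k}F,\qquad U=\frac1A\sum_i|c_i|\,P_{t+i/k}F .$$
The coefficient of $G-G'$ at $S$ is $\hat F(S)$ times $e^{-tw(S)}\big(1-\psi(e^{-w(S)/k})\big)$. Both factors of this multiplier lie in $[0,1]$. The first is at most $\eta$ when $w(S)\ge k$, and the second is at most $\eta$ when $w(S)\le k$. Also, each $P_{t+i/k}F$ is monotone. Hence
$$\|G-G'\|\le\eta,\qquad|\Delta_jG'|\le A\,\Delta_jU\ \text{ pointwise.}\tag{3}$$
Let $U^\circ$ and $G^\circ$ be the parts of the Fourier expansions of $U$ and $G$ with $w(S)\le K$. Since $|\hat U(S)|\le e^{-rw(S)/k}|\hat F(S)|$, we have
$$\|U-U^\circ\|\le e^{-11r},\qquad\|G-G^\circ\|\le\eta^{11}.\tag{4}$$

*Step 2: estimation.* Let $\xi=\tau e^{-22K-3}$. If $w(S)\le K$, then $|S|\le K$ and
$$|\chi_S|\le\prod_{j\in S}\sigma_j^{-1}\le e^{K/2}.$$
Draw $e^{O(K)}\log(2n)$ examples. By Hoeffding's inequality and a union bound, with probability $0.99$ the empirical mean of $y\chi_S(x)$ is within $\xi$ of $\hat F(S)$ for all such $S$. Fix a sample with this property. The algorithm stores it and computes empirical means when they are needed.

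Let $\lambda$ be a restriction fixing the variables in a set $V$. Call $\sum_{j\in V}\sigma_j^2$ its *load*, and write $\mathbf{E}_\lambda$ for expectation on its subcube. If the load is at most $2M$, then
$$\#\{S\subseteq V:w(S)\le K\}\le e^{21K}\prod_{j\in V}(1+e^{-21w_j})\le e^{21K+2},$$
because $e^{-21w_j}\le\sigma_j^2/M$. For $j\notin V$ we have
$$\mathbf{E}_\lambda G^\circ=\sum_{S\subseteq V}\widehat{G^\circ}(S)\chi_S(\lambda),\qquad
\mathbf{E}_\lambda\Delta_jU^\circ=\sum_{S\subseteq V}\widehat{U^\circ}(S\cup j)\,\frac{\chi_S(\lambda)}{\sigma_j}.$$
Each nonzero term is a coefficient of $F$, on a set of weight at most $K$, times a known number of magnitude at most $e^{K/2}$. So we can estimate both sums to within $e^{21K+2}e^{K/2}\xi\le\tau/2$ in time $\mathrm{poly}(n)e^{O(K)}$. This holds simultaneously for all such $\lambda$ and $j$.

*Step 3: the hypothesis.* Define a tree $R$ from the root down, using the following rule at a node $\lambda$.

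- If the load is at least $M$, stop and call $\lambda$ a *capped* leaf.
- Otherwise, query the first free variable $j$ whose estimate of $\mathbf{E}_\lambda\Delta_jU^\circ$ is at least $3\tau/2$. If there is none, stop.

Every node has load at most $2M$, so Step 2 applies. On a leaf $\lambda$, let $H$ be the estimate of $\mathbf{E}_\lambda G^\circ$, clipped to $[-1,1]$. Let $g(x)=\mathrm{sgn}\,H(x')$, where $x'$ is a $t$-noisy copy of $x$ and $\mathrm{sgn}\,0=1$. We never build all of $R$: an evaluation follows one path, of length at most $n$.

Let $\Pi$ denote conditional expectation given the leaf of $R$. Since $\Pi G$ takes values in $[-1,1]$, (4) gives
$$\|H-\Pi G\|\le\eta^{11}+\tau/2\le\eta.\tag{5}$$

Along a random path of $R$, the values $\mathbf{E}_\lambda U^\circ$ form a martingale of total variance at most $\|U^\circ\|^2\le1$. Querying $j$ at $\lambda$ contributes conditional variance $\sigma_j^2(\mathbf{E}_\lambda\Delta_jU^\circ)^2\ge\sigma_j^2\tau^2$. The expected final load is thus at most $\tau^{-2}$, and
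$$\Pr[\text{the leaf is capped}]\le\frac{1}{\tau^2M}=e^{-r}\le\eta.\tag{6}$$

*Step 4: comparison with $T$.* For a leaf $\lambda$ of $R$, put $\delta_j^\lambda=\mathbf{E}_\lambda q_j$ and $v_\lambda=\sum_{j\text{ free}}\delta_j^\lambda\sigma_j^2$. By (1), the mean of $v_\lambda$ over a random leaf is at most $d$.

Suppose $\lambda$ is not capped. Every free $j$ has $\mathbf{E}_\lambda\Delta_jU^\circ\le2\tau$, and so
$$\mathbf{E}_\lambda\Delta_jU\le2\tau+e_j/\sigma_j,\qquad\text{where }e_j=\mathbf{E}_\lambda[(U-U^\circ)\chi_j].$$
Bessel's inequality gives $\sum_{j\text{ free}}e_j^2\le\mathbf{E}_\lambda(U-U^\circ)^2$. Apply Lemma 1 on the subcube $\lambda$, followed by (3) and Cauchy–Schwarz:
$$|\mathrm{Cov}_\lambda(T,G')|\le2A\sum_{j\text{ free}}\delta_j^\lambda\sigma_j^2\,\mathbf{E}_\lambda\Delta_jU\le2A\Big(2\tau v_\lambda+\sqrt{v_\lambda\,\mathbf{E}_\lambda(U-U^\circ)^2}\Big).$$
By (4) and Cauchy–Schwarz, the mean of the right side over a random leaf is at most
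$$2e^{9r}\big(2e^{-10r}d+\sqrt d\,e^{-11r}\big)\le6de^{-r}\le6\eta^2\le\eta.$$

Now $\langle G-\Pi G,T\rangle$ is the mean of $\mathrm{Cov}_\lambda(T,G)$. Capped leaves contribute at most $\eta$ in absolute value, by (6). On the other leaves, replacing $G$ by $G'$ costs at most $\|G-G'\|\le\eta$ in total. Therefore $|\langle G-\Pi G,T\rangle|\le3\eta$. Together with (2) and (5), this gives
$$|\langle F-H,T\rangle|\le5\eta\le\epsilon.$$

Finally, $P_t$ is self-adjoint and $\mathrm{sgn}\,H$ is constant on the leaves of $R$. Using (5) again,
$$\mathbf{E}[y\,g(x)]=\langle G,\mathrm{sgn}\,H\rangle=\langle\Pi G,\mathrm{sgn}\,H\rangle\ge\mathbf{E}|H|-\eta\ge\langle H,T\rangle-\eta\ge\langle F,T\rangle-6\eta .\qquad\square$$

**Proof of Theorem 2, part 1:** Let $\eta=\epsilon/8$. Apply Theorem 3 with $d=\log s$, $b=\ln4$ and accuracy $\eta$. The error of a classifier $g$ is $(1-\mathbf{E}[y\,g(x)])/2$, so we get a randomized classifier of error at most $\mathrm{opt}_s+\eta$.

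It remains to fix the classifier's random seed. By Markov's inequality, a random seed gives error at most $\eta$ above the mean with probability at least $\eta/2$. Draw $O(1/\eta)$ seeds, estimate their errors to within $\eta$ on fresh examples, and keep the best. With probability $0.99$ this adds at most $3\eta$ to the error. □

**Remarks:**

1. The time in part 1 is $\mathrm{poly}(n,s)$ whenever $\epsilon\ge(\log\log s)^2/\sqrt{\log s}$. For fixed $\epsilon$ it is $\mathrm{poly}(n)$ for all $s\le2^{O((\log n/\log\log n)^2)}$.
2. For small fixed $\epsilon$, the exponent in part 1 is optimal up to the factor $\log\log s$. Every monotone function of $\lfloor\log s\rfloor$ variables has $\mathrm{opt}_s=0$, and learning these functions takes $2^{\Omega(\sqrt{\log s})}$ examples [BCO+15].

## 3 Real features

We reduce part 2 of Theorem 2 to Theorem 3 by encoding each feature with independent bits. Binary expansions, as used in [BLT20], spend a constant amount of entropy on a comparison whose outcome is nearly certain. That is too costly for unbalanced trees, so we use biased bits near the ends of the range.

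**The encoding:** Let $B=2^\beta\ge4$, and identify $[B]$ with the $B$ equal half-open cells of $[0,1)$. Cut $[0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, for $1\le i\le\beta$. The resulting dyadic intervals are the *blocks*.

Build a binary search tree whose nodes are intervals. Starting from $[0,1)$, split off one block at a time, alternately from the left and right ends. Then halve each block repeatedly, down to single cells. The nodes that contain more than one block form the *spine*.

Give each internal node an independent bit, which equals 1 with probability the relative length of its right child. To decode, walk down from the root, going right on 1. The decoded cell is uniform, and it is a monotone function of the bits. To encode a given cell, set the bits on its path and sample the others independently. For a uniform cell this produces the product distribution just described. Every bit has $\ell_j\le\ln(2B)$.

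**Proposition 2** *Encode each coordinate of a uniform point of $[B]^n$ in this way. Every threshold tree on $[B]^n$ with at most $s$ leaves can be simulated by a decision tree $T'$ on the bits with $\mathrm{Ent}(T')=O(\log s)$.*

**Proof:** For each coordinate keep a current node of the search tree. To compare that coordinate with a cell boundary $\theta$, descend until $\theta$ is not in the interior of the current node. Suppose the original tree ends at the box $I_1\times\dots\times I_n$. Then the simulation ends, in coordinate $j$, at the maximal node inside $I_j$ that contains the input.

Let $e(I)$ be the entropy of the partition of $I$ into maximal nodes, with probabilities proportional to length. We have
$$\mathrm{Ent}(T')\le\ln s+\mathbf{E}\sum_je(I_j).$$
Put $\varphi(\alpha)=\alpha\ln(e/\alpha)$, with $\varphi(0)=0$. We claim that $e(I)=O(\varphi(1-|I|))$.

At most one maximal node in $I$ belongs to the spine. The others are dyadic, with at most six of each length. Indeed, at most four blocks have a given length, and any other maximal node has a dyadic parent with an endpoint of $I$ in its interior. Their lengths therefore decay geometrically. So $e(I)=O(1)$, and the entropy conditioned on missing the spine node is also $O(1)$.

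Write $\alpha=1-|I|$. The claim follows for $\alpha>1/8$, and it is trivial for $\alpha=0$. Otherwise choose $i$ with $\alpha\le2^{-i}<2\alpha$. Then $I$ contains the spine node $[2^{-i},1-2^{-i})$, whose length exceeds $1-4\alpha$. Hence $e(I)\le h(4\alpha)+O(\alpha)=O(\varphi(\alpha))$, proving the claim.

Now follow the quantity $\sum_j\varphi(1-|I_j|)$ down the original tree. It starts at zero. The function $\varphi$ is increasing, subadditive and at most 1 on $[0,1]$. So a query that splits an interval in proportions $p\le1/2$ and $1-p$ raises this quantity by at most $p+\varphi(p)\le4h(p)$ in expectation. The expected sum of $h(p)$ along the path is the entropy of the leaf, which is at most $\ln s$. Thus $\mathbf{E}\sum_j\varphi(1-|I_j|)\le4\ln s$. □

**Proof of Theorem 2, part 2:** Let $\eta=\epsilon/8$, and let $B$ be the least power of two that is at least $s/\eta$. Attach an independent uniform tie-breaker to each coordinate and order the pairs lexicographically, so that the marginals have no atoms.

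Use empirical quantiles to divide each coordinate into $B$ consecutive buckets. With $O(\zeta^{-2}\log(2n))$ examples, all buckets have probability within $\zeta$ of $1/B$, except with probability $0.01$. We choose $\zeta\le1/(2B)$ below. Fix such buckets, and let $a\in[B]^n$ be the vector of bucket indices.

The coordinates are independent and the buckets are ordered, so $\mathbf{E}[y\mid a]$ is monotone. Each threshold of a tree cuts at most one bucket. Rounding the thresholds of a tree with $s$ leaves to bucket boundaries therefore changes its error by at most $2s/B\le2\eta$.

Consider the *ideal* distribution in which $a$ is exactly uniform and $y$ has the same conditional law given $a$. It is within total variation distance $nB\zeta$ of the true law of $(a,y)$. After encoding, it becomes a known product distribution on $n(B-1)$ bits with monotone labels.

Apply Theorem 3 to the encoded examples, with accuracy $\eta$ and with $d=O(\log s)$ from Proposition 2. Since $b\le\ln(2B)=O(\log(s/\epsilon))$, we get
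$$K=O\big(\epsilon^{-1}\log^2(1/\epsilon)\log s\big).$$
If this uses $m$ examples, choose $\zeta$ so that $nB\zeta=\min\{\eta,1/(100m)\}$. Using true examples in place of ideal ones then raises the failure probability by at most $0.01$.

Passing between the two distributions changes the error of any classifier by at most $\eta$. We pay this once for the rounded tree and once for our hypothesis. The resulting randomized classifier thus has true error at most $\mathrm{opt}_s+5\eta$. Fix its seed, including the randomness for tie-breaking and encoding, as in part 1. The final error is at most $\mathrm{opt}_s+8\eta=\mathrm{opt}_s+\epsilon$. The total time is $\mathrm{poly}(n,B)\,e^{O(K)}$. □

## 4 The dependence on the accuracy

Theorem 2 is not polynomial in $1/\epsilon$. For statistical query algorithms some superpolynomial dependence is necessary, at least when the labels may be random. Such an algorithm asks for expectations of $[-1,1]$-valued functions of $(x,y)$, and receives them to within a tolerance $\theta$. We use the orthogonality argument of [BFJ+94].

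**Theorem 4** *Let $m$ be large, and put $n=\lfloor2^{m/2-3}\rfloor$, $s=m+1$ and $\epsilon=2^{-m-4}$. Suppose a statistical query algorithm makes $q$ queries of tolerance $\theta$. Suppose also that, for $x$ uniform on $\{0,1\}^n$ and all monotone (possibly random) labels, it reaches error $\mathrm{opt}_s+\epsilon$ with probability $9/10$. Then $q/\theta^2\ge(1/\epsilon)^{\Omega(\log(1/\epsilon))}$.*

**Proof:** For an $m$-set $S$ let $C_S=\prod_{j\in S}x_j$. Let $L_S$ be its Fourier part of degree at most $\kappa=\lfloor m/10\rfloor$. Pointwise,
$$|L_S|\le2^{-m}\sum_{i\le\kappa}\binom mi\le2^{-m/2}.$$
Define
$$F_0=-\frac12+\frac1{8n}\sum_j\chi_j,\qquad F_S=F_0+C_S-L_S .$$
Each $F_S$ takes values in $[-1,1]$. It is monotone because $\Delta_jF_0=1/(4n)\ge2\cdot2^{-m/2}$.

We have $F_S\ge1/4$ where $C_S=1$, and $F_S\le-1/4$ elsewhere. So the optimal classifier is $2C_S-1$, a tree with $s$ leaves. A hypothesis with excess error at most $\epsilon$ differs from it on a set of measure at most $2^{-m-2}$. Distinct conjunctions $C_S$ differ on measure at least $2^{-m}$, so a hypothesis succeeds for at most one $S$.

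A random $m$-set meets a given one in more than $\kappa$ elements with probability at most $2^m(m/n)^{\kappa+1}$. We can therefore greedily choose $N=2^{\Omega(m^2)}$ sets whose pairwise intersections have size at most $\kappa$. The corresponding functions $F_S-F_0$ are orthogonal and have norm at most 1.

Write a query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Its expectations under $F_S$ and $F_0$ differ by $\langle\phi_1,F_S-F_0\rangle$. By Bessel's inequality, this exceeds $\theta$ in absolute value for at most $\theta^{-2}$ of the chosen sets.

Let the oracle return the expectation under $F_0$ whenever that answer is allowed. For each fixing of its coins, the algorithm then succeeds on at most $q\theta^{-2}+1$ of the $N$ sets. Hence $q\theta^{-2}+1\ge0.9N$. □
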